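\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\newcommand{\smallpar}[1]{\medskip\noindent\textbf{#1.}\hspace{.5ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\surcost}{\widetilde{\cost}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\imm}{\textup{\texttt{IMM}}}
\newcommand{\exkmc}{\textup{\texttt{ExKMC}}}
\newcommand{\ours}{\textup{\texttt{BoostKMC}}}

\title{\texttt{BoostKMC}: Greedy Expansion of Explainable $k$-Means\\ at the Optimal Rate}
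\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \exkmc{} algorithm of Frost, Moshkovitz, and Rashtchian explains a $k$-means clustering by greedily adding leaves to a threshold tree. Its authors asked for convergence guarantees on separated data or on Gaussian mixtures. We show that \exkmc{} itself can fail to converge. There are mixtures of spherical Gaussians, with arbitrarily large separation, on which its cost ratio exceeds any given constant for every fixed number of leaves. We then show that the fault lies in the splitting criterion. With a new closed-form criterion, the same greedy loop converges on \emph{every} dataset, in nearly the same time per split. If each point prefers its own center by a factor $1+\gamma$ in squared distance, the excess cost with $k'$ leaves decays as $(k/k')^{\Omega(\gamma^2/\log(k/\gamma))}$. Points that violate this condition add at most $2\gamma$ times their own cost. The rate is independent of the dimension, the number of points, the cluster sizes, and the spread of the centers. For $k^{-1/3}\le\gamma\le1$, the exponent is optimal up to a constant factor among all threshold trees, however they are computed.
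\end{abstract}

\section{Introduction}

A threshold tree assigns a point to a cluster by comparing one feature at a time with a threshold, so each assignment comes with a readable reason. Dasgupta, Frost, Moshkovitz, and Rashtchian~\cite{dfmr} initiated the study of how much $k$-means cost this readability requires when the tree has $k$ leaves. Frost, Moshkovitz, and Rashtchian~\cite{exkmc} then let the user buy accuracy with additional leaves. Their algorithm, \exkmc{}, fixes $k$ reference centers, labels each leaf with its best center, and repeatedly makes the split that most reduces the resulting surrogate cost. In their experiments, the cost usually approaches that of the reference clustering quickly.

Little is known about this convergence. The guarantees in~\cite{exkmc} are that the surrogate cost never increases, that it reaches the reference cost when there is one leaf per point, and that convergence is fast on one synthetic dataset. That paper closes by asking for guarantees under separation assumptions or for Gaussian mixtures. Later theory moved away from greedy methods. Makarychev and Shan~\cite{ms22} found instances on which greedy expansion does badly, and used random cuts instead.

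We return to the original question. Can a tree that is grown one best split at a time be made to converge to the reference clustering, at a rate that does not deteriorate with the size or dimension of the data? If so, what is the best rate?

Three difficulties arise. First, a split lowers the surrogate cost only if it changes a label, and in a leaf that contains many clusters no single threshold may do so. Second, all useful thresholds may be very unbalanced, as happens when the centers are the standard basis vectors. Third, mistakes have different prices, and a vanishing fraction of the points can carry most of the cost.

Our algorithm, \ours{}, handles all three by changing only the function that scores a leaf. The new score rewards a split for the information it gives about expensive mistakes, even when no label changes. It also charges the split for scattering those mistakes over more leaves. We prove that in any leaf whose cost is still too high, some single threshold has a reward that exceeds its charge. This follows from Euclidean geometry alone, with no weak learning assumption.

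\subsection{Related Work}

For trees with $k$ leaves, the $O(k^2)$ ratio of~\cite{dfmr} was improved to $\widetilde O(k)$ in~\cite{emn,gjps,ms21} and to $O(k\log\log k)$ in~\cite{gpsy}. The ratio is $\Omega(k)$ in the worst case~\cite{emn,gjps}. With $(1+\delta)k$ leaves in expectation, Makarychev and Shan~\cite{ms22} obtain an expected ratio of $O(\delta^{-1}\log^2k\log\log k)$, and they show that greedy expansion can have ratio $\widetilde\Omega(k^2)$ in this bicriteria regime. These results do not address convergence to ratio one. Fleissner, Zarvandi, and Ghoshdastidar~\cite{fzg} study $k$-medians for mixture models with $k$ leaves. Their bound is close to one when each pair of components is separated along a single feature, by an amount that grows at least linearly in $k$.

The idea of replacing the error by a strictly concave criterion, and of analyzing tree growth as boosting, is due to Kearns and Mansour~\cite{km}. Moshkovitz, Yang, and Chaudhuri~\cite{myc} apply it to two classes in $[-1,1]^d$ with an $\ell_1$-normalized margin, and obtain trees of dimension-free size. The rate closest to ours is that of Choromanska and Langford~\cite{cl}; see also~\cite{ccb}. They reduce the label entropy of $k$ classes with exponent $\Omega(\gamma^2/\log k)$, \emph{assuming} that every node has a $\gamma$-balanced split with advantage $\gamma$. Separation of the clusters does not give this assumption with a comparable $\gamma$. For the $k$ standard basis vectors, every threshold has advantage $O(1/k)$. Label entropy also does not control the $k$-means cost.

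Our separation condition is a pointwise form of center proximity~\cite{abs}. Charging separately for the points that violate it follows the margin bounds of Schapire et al.~\cite{sfbl}. The ratio of information to split entropy that appears in our analysis is Quinlan's gain ratio~\cite{quinlan}.

\subsection{Our contributions}

\smallpar{Convergence} \ours{} is deterministic and expands any base tree. Theorem~\ref{thm:main} bounds its cost on every dataset and for every number of leaves. The excess cost decays polynomially on separated data, and it does so on Gaussian mixtures down to a term that is exponentially small in the separation.

\smallpar{Optimal rate} On $\gamma$-separated data with $k^{-1/3}\le\gamma\le1$, the best possible convergence exponent for threshold trees is $\Theta(\gamma^2/\log k)$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). Thus even exhaustive search improves on the greedy exponent by at most a constant factor in the worst case.

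\smallpar{A new criterion is needed} \exkmc{} can fail to converge on well-separated spherical Gaussians, even when it is given the true means and however it breaks ties (Theorem~\ref{thm:stall}).

\smallpar{Speed} Finding the best split takes at most $O(\log^2k)$ times as long as in \exkmc{}.

\section{Preliminaries}

The dataset $\cX$ is a multiset of $n$ points in $\R^d$, and $\mu^1,\ldots,\mu^k$ are $k\ge2$ distinct reference centers. Norms are Euclidean. The reference clusters $\cC_1,\ldots,\cC_k$ assign each point to a nearest center. Put
\[
r(x)=\min_i\norm{x-\mu^i}^2,\qquad g_i(x)=\norm{x-\mu^i}^2-r(x),\qquad w_{ij}=\norm{\mu^i-\mu^j}^2.
\]
For $X\subseteq\cX$, define the reference cost, the cost of label $i$, and the excess of label $i$ by
\[
R(X)=\sum_{x\in X}r(x),\qquad S_i(X)=\sum_{x\in X}\norm{x-\mu^i}^2,\qquad E_i(X)=S_i(X)-R(X).
\]
Let $S(X)=\min_iS_i(X)$ and $E(X)=\min_iE_i(X)$.

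\smallpar{Explainable clustering} A threshold tree $T$ is a binary tree with tests of the form $x_f\le\theta$. We identify a leaf with the points that reach it. A labeling $\ell$ of the leaves by $[k]$ defines a clustering, whose $k$-means cost, measured from the cluster means, is $\cost(T,\ell)$. The surrogate cost of~\cite{exkmc} is $\surcost(T)=\sum_{\text{leaves }X}S(X)$. No split increases it. If each leaf is labeled by a center attaining $S(X)$, then $\cost(T,\ell)\le\surcost(T)$.

\smallpar{IMM and ExKMC} The \imm{} algorithm~\cite{dfmr} builds a tree in which every cut separates the centers that reach it and every leaf contains exactly one center. Its surrogate cost is $O(k^2)R(\cX)$~\cite[proof of Theorem~3]{dfmr}. Starting from this tree, \exkmc{} repeatedly splits a leaf $X$ into $X_L,X_R$, choosing the leaf and cut that maximize $S(X)-S(X_L)-S(X_R)$.

\smallpar{Separation} Fix $\gamma\in(0,1]$. A point $x\in\cC_j$ is \emph{$\gamma$-separated} if $\norm{x-\mu^i}^2\ge(1+\gamma)r(x)$ for all $i\ne j$. Let $R_\gamma(X)$ be the sum of $r(x)$ over the points of $X$ that are not $\gamma$-separated. Outside the analysis of a single leaf, $R$ and $R_\gamma$ mean $R(\cX)$ and $R_\gamma(\cX)$.

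\smallpar{Problem Formulation} Given a base tree with $s$ leaves and a budget $k'\ge s$, we want to expand the tree greedily so that its cost approaches $R$ as fast as possible in $k'$.

\section{Our Algorithm}

\subsection{Smoothed surrogate cost}

We use the parameters
\[
\Lambda=\frac{C_0k}{\gamma},\qquad a=\frac1{\ln\Lambda},\qquad b=c_0\gamma^2a,\qquad K=\Lambda^{40},
\]
where $C_0$ is a large and $c_0$ a small absolute constant. Let $e_i(x)=g_i(x)$ if $g_i(x)\ge\gamma r(x)$, and $e_i(x)=0$ otherwise. This is the price of giving label $i$ to $x$ when near ties are forgiven.

\begin{definition}[Smoothed surrogate cost]
For $X\subseteq\cX$ and $i,j\in[k]$, let
\[
A_{ij}(X)=\sum_{x\in X\cap\cC_j}e_i(x),\qquad W_{ij}(X)=\min\{|X|\,w_{ij},\;K S_i(X)\},\qquad u_{ij}=A_{ij}^{1-a}\,W_{ij}^{a}.
\]
Given $\tau>0$, put $\varphi(u)=\min\{u,\tau^bu^{1-b}\}$ and define
\[
\Phi_i(X)=\sum_{j=1}^k\varphi\big(u_{ij}(X)\big),\qquad \Phi(X)=\min_i\Phi_i(X).
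\]
The \emph{gain} of splitting $X$ into $X_L,X_R$ is $\Phi(X)-\Phi(X_L)-\Phi(X_R)$.
\end{definition}

With $a=b=0$ and nothing forgiven, this is exactly the gain used by \exkmc{}. The exponent $a$ rewards a split whenever it divides the mistakes on cluster $j$ in a different proportion than it divides the leaf. The exponent $b$ charges the split for dividing these mistakes at all, so gains can be negative. The cap $KS_i$ stops a few remote points from inflating the score. Finally, $\tau$ waives the charge on small groups of mistakes.

\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
\textbf{Algorithm 1:} \ours{}

\smallskip
\textbf{Input:} data $\cX$, reference centers, base tree $T_0$, budget $k'$, and $\gamma\in(0,1]$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $T=T_0$, \ $U=\big(\surcost(T_0)-R\big)^{1-a}\,\surcost(T_0)^a$, and $\tau=\Lambda^{13}U/k'$. If $U=0$, go to Step 3.
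\item While $T$ has fewer than $k'$ leaves and some split has positive gain, make the split of largest gain over all leaves, features, and thresholds.
\item Label each leaf $X$ by a center that minimizes $S_i(X)$, and return the labeled tree.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Speeding up \ours{}}

We count arithmetic operations and real powers at unit cost. Compute all point-to-center and center-to-center distances once, and for each $i$ sort the indices $j$ by $w_{ij}$. In a leaf with $n_v$ points, sort the points along each feature and sweep the threshold. Moving one point of $\cC_j$ across the threshold changes only $|X|$, $S_i$, and $A_{ij}$ for each $i$, on each side.

The indices $j$ with $W_{ij}=|X|w_{ij}$ form a prefix of the sorted order. On this prefix, $u_{ij}$ is a common factor times the key $A_{ij}^{1-a}w_{ij}^a$. On the remaining indices it is a common factor times the key $A_{ij}^{1-a}$. The branch of $\varphi$ is determined by a threshold on the key. A two-dimensional range tree that stores sums of the keys and of their $(1-b)$-th powers therefore supports an update, or an evaluation of $\Phi_i$, in time $O(\log^2k)$. The best split is found in time $O(dkn_v\log^2k+dn_v\log n_v)$, compared with $O(dkn_v+dn_v\log n_v)$ for \exkmc{}.

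\subsection{Theoretical guarantees}

All proofs are in Appendix~\ref{app}. Our main result makes no assumption on the data or the centers.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every dataset, set of reference centers, $\gamma\in(0,1]$, base tree $T_0$ with $s$ leaves, and $k'\ge s$, the output of \ours{} satisfies
\[
\cost(T,\ell)\;\le\;\surcost(T)\;\le\;R+2\gamma R_\gamma+C\,U\Big(\frac{s}{k'}\Big)^{b},\qquad b=\frac{c_0\gamma^2}{\ln(C_0k/\gamma)}.
\]
Here $U\le\surcost(T_0)$ is defined in Algorithm~1. In particular, if every point is $\gamma$-separated and $T_0$ is the \imm{} tree, then $\cost(T,\ell)\le\big(1+O(k^2)(k/k')^b\big)R$.
\end{theorem}

The core of the proof is a statement about one leaf. Call $X$ \emph{unresolved} if $E(X)>2\gamma R_\gamma(X)$.

\begin{proposition}\label{prop:split}
If $X$ is unresolved and $\Phi(X)\ge\Lambda^3\tau$, then some threshold cut of $X$ has gain at least $\tau/\Lambda^{12}$.
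\end{proposition}

To see why, note that no other label is much better for $X$ than the one attaining $\Phi(X)$. This forces the mislabeled points of a typical cluster to have a mean far from the mean of the leaf. Squared distances add over features, so along some feature these means explain an $\Omega(\gamma^2)$ fraction of the variance. We round that feature to a threshold whose information is an $\Omega(\gamma^2)$ fraction of its entropy. The reward is of order $a$ times the information, and the charge is of order $b$ times the entropy. Clusters far enough away to reach the cap $KS_i$ need a separate cut.

The exponent in Theorem~\ref{thm:main} cannot be improved by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $k'\ge k\ge2$ and $k^{-1/3}\le\gamma\le1$. There are $k$ centers and a dataset with $R>0$, all of whose points are $\gamma$-separated, such that every labeled threshold tree with at most $k'$ leaves has
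\[
\cost(T,\ell)\ge\Big(1+\frac{\gamma}{5}\,(k')^{-68\gamma^2/\ln k}\Big)R .
\]
\end{theorem}

Theorem~\ref{thm:main} covers Gaussian mixtures with arbitrary weights. The means need not be far apart along any single feature.

\begin{corollary}\label{cor:gauss}
Draw $n$ points from a mixture of $N(\mu^1,I_d),\ldots,N(\mu^k,I_d)$ whose means have pairwise distances at least $\Delta$. Use the means as reference centers, the \imm{} base tree, and $\gamma=\min\{1,\Delta^2/(8d)\}$. Then \ours{} satisfies
\[
\E\big[\cost(T,\ell)-R\big]\le nd\Big(4\sqrt k\,e^{-\Delta^2/64}+O(k^2)(k/k')^b\Big).
\]
\end{corollary}

Without any separation, we decrease $\gamma$ as the tree grows.

\begin{corollary}\label{cor:all}
Let $\varepsilon\in(0,1)$ and $F\ge1$, and let the base tree have $s$ leaves and surrogate cost at most $FR$. Successive runs of \ours{} with $\gamma=1,\frac12,\frac14,\ldots$ and suitable budgets reach cost at most $(1+\varepsilon)R$ with $s\,(2F)^{O(\log k)}(k/\varepsilon)^{O(1/\varepsilon^2)}$ leaves.
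\end{corollary}

\subsection{Example where \ours{} provably improves upon \exkmc{}}

Like the hard dataset of~\cite{dfmr}, our example uses codewords as centers. We add one center at the origin, which is the best label for any leaf that contains many codeword clusters.

\paragraph{Hadamard mixture.} Fix $\alpha\ge3$ and integers $h\ge2$ and $N\ge1$. Each nonzero $\xi\in\mathbb F_2^h$ indexes $N$ features, so $d=(2^h-1)N$. For $v\in\mathbb F_2^h$, the codeword $\mu^v$ equals $\alpha(-1)^{\xi\cdot v}$ on the features indexed by $\xi$. The $k=2^h+1$ centers are the codewords and the origin. The distribution is the uniform mixture of Gaussians with these means and identity covariance. Any two means are at distance at least $\alpha\sqrt d$, which is $\alpha$ times the typical radius of a component.

\begin{theorem}\label{thm:stall}
For every $\alpha\ge3$ there is a Hadamard mixture with the following property. Run \exkmc{} on $n$ samples, with the true means as reference centers and the \imm{} base tree. For every fixed $k'\ge k$, with probability tending to one as $n\to\infty$, its output has $\cost(T,\ell)\ge(\alpha^2/8)R$, however ties are broken.
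\end{theorem}

A single mixture works for all $k'$. A constant fraction of the data lies in leaves where only a threshold far out in the tails can change a label. Cuts of positive gain never run out, so \exkmc{} never splits the bulk of these leaves. On the same mixture, Corollary~\ref{cor:gauss} applies with $\gamma=1$, and \ours{} converges with exponent $\Omega(1/\log k)$ up to a term that is exponentially small in $d$.

\section{Conclusion}

Greedy expansion converges on every dataset, and with the optimal exponent on separated data, once splits are scored appropriately. The original score does not suffice even for spherical Gaussians.

Our results concern rates. We have not optimized the constants or run experiments. For constant $\gamma$, Theorem~\ref{thm:main} guarantees a constant ratio only after $k^{O(\log k)}$ leaves with the \imm{} base, or $k^{O(\log\log k)}$ leaves with the base tree of~\cite{ms22}. It therefore does not explain the success with $4k$ leaves reported in~\cite{exkmc}. It remains open whether a greedy criterion can match the guarantee of~\cite{ms22} with $O(k)$ leaves. The exact exponent for $\gamma<k^{-1/3}$ is also not determined here.

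\appendix
\section{Omitted proofs and extra theoretical results}\label{app}

The letters $c,C$ denote positive absolute constants that may change from line to line and do not depend on $c_0$ or $C_0$. We write $p\asymp q$ for $cq\le p\le Cq$. We take $C_0$ large and $c_0$ small in terms of these constants. In particular, $a\le1/20$, $b\le a/8$, $k\le\Lambda$, and $c\gamma^2\ge\Lambda^{-2}$ for each constant $c$ that occurs. Since $\Lambda^a=e$, a fixed power of $\Lambda$ becomes a constant when raised to the power $a$ or $b$. The function $\varphi$ is increasing and satisfies
\begin{equation}\label{eq:phi}
\rho\,\varphi(u)\le\varphi(\rho u)\le\rho^{1-b}\varphi(u)\qquad(0<\rho\le1).
\end{equation}
We write $\kl(z,q)$ for the relative entropy of Bernoulli$(z)$ with respect to Bernoulli$(q)$, in nats.

\subsection{The structure of an unresolved leaf}

If $x\in\cC_j$ and $e_i(x)>0$, then
\begin{equation}\label{eq:geom}
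w_{ij}\le4\norm{x-\mu^i}^2,\qquad \norm{x-\mu^i}^2\le\frac{2e_i(x)}\gamma,\qquad e_i(x)\le\frac{6w_{ij}}\gamma .
\end{equation}
The first inequality holds because $\mu^j$ is a nearest center, and the second because $r(x)\le e_i(x)/\gamma$. For the third, the triangle inequality gives $e_i(x)\le w_{ij}+2\sqrt{r(x)w_{ij}}\le w_{ij}+e_i(x)/2+2w_{ij}/\gamma$.

Fix an unresolved $X$ and omit it from the notation. Let $A_i=\sum_jA_{ij}$. If $e_i(x)\ne g_i(x)$, then $x$ is not $\gamma$-separated and $g_i(x)<\gamma r(x)$. Since $\gamma R_\gamma<E/2$, we get for all $i$
\begin{equation}\label{eq:AE}
E_i\ge A_i\ge E_i-E/2\ge E/2>\gamma R_\gamma .
\end{equation}
We also have
\begin{equation}\label{eq:S}
\gamma S_i\le4A_i+A_{ji}\qquad\text{for all }j\ne i .
\end{equation}
Indeed, by~\eqref{eq:geom}, points with $e_i(x)>0$ contribute at most $2A_i$ to $\gamma S_i$. Non-separated points with $e_i(x)=0$ have $\norm{x-\mu^i}^2\le2r(x)$, so they contribute at most $2\gamma R_\gamma\le2A_i$. A separated point in $\cC_i$ contributes $\gamma r(x)\le e_j(x)$. A separated point outside $\cC_i$ with $e_i(x)=0$ has $g_i(x)=r(x)=0$ and contributes nothing.

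For a label $i$, call cluster $j$ \emph{heavy} if $A_{ij}\ge A_i/\Lambda^2$, and \emph{light} otherwise. Light clusters account for at most $A_i/\Lambda$ of $A_i$. Cluster $i$ is light because $A_{ii}=0$.

\begin{claim}\label{clm:structure}
Let $i$ attain $\Phi=\Phi_i$. Then:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\varphi(u_{ij})\asymp(A_{ij}/A_i)\Phi$ for heavy $j$, and $\varphi(u_{ij})\le C\Phi/\Lambda^2$ for light $j$;
\item[(b)] $A_i\le CE$;
\item[(c)] $E\le C\sum_ju_{ij}$.
\end{enumerate}
\end{claim}

\begin{proof}
First let $i$ be any label, and put $G_i=A_i^{1-a}S_i^a$. For heavy $j$, inequalities~\eqref{eq:S} and~\eqref{eq:geom} give
\[
\gamma S_i\le4\Lambda^2A_{ij}+A_{ji}\le30\Lambda^2|X|w_{ij}/\gamma .
\]
Hence $\Lambda^{-4}S_i\le W_{ij}\le\Lambda^{40}S_i$ and $W_{ij}^a\asymp S_i^a$. Also $A_{ij}^a\asymp A_i^a$, so $u_{ij}\asymp(A_{ij}/A_i)G_i$. For light $j$, we have $u_{ij}\le(A_i/\Lambda^2)^{1-a}(KS_i)^a\le CG_i/\Lambda^2$. By~\eqref{eq:phi}, the same two estimates hold with $\varphi(u_{ij})$ and $\varphi(G_i)$ in place of $u_{ij}$ and $G_i$. Summing over $j$ gives $\Phi_i\asymp\varphi(G_i)$ and $\sum_ju_{ij}\asymp G_i\ge A_i\ge E/2$. This proves (a) and (c).

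Now let $i$ minimize $\Phi_i$ and let $i'$ minimize $S_{i'}$. Then $\varphi(G_i)\le C\varphi(G_{i'})$, so $G_i\le CG_{i'}$ by~\eqref{eq:phi}. Since $G_{i'}\le E^{1-a}S_i^a$, part (b) follows.
\end{proof}

Until the end of Section~\ref{app:split}, fix a label $i$ attaining $\Phi$ and translate so that $\mu^i=0$. Let $\pi$ be the distribution on the points of $X$ in heavy clusters that has weights proportional to $e_i(x)$. Let $\pi_j$ be the mass it gives to cluster $j$. Define a random pair $(x,J)$ as follows. With probability $1/2$, draw $x$ from $\pi$ and let $J$ be its cluster. Otherwise, draw $x$ uniformly from $X$ and let $J=0$. Each value of $J$ has probability at least $1/(2\Lambda^2)$.

\begin{claim}\label{clm:feature}
Some feature $f$ satisfies $\Var\big(\E[x_f\mid J]\big)\ge c\gamma^2\Var(x_f)>0$.
\end{claim}

\begin{proof}
Write $\bar x^j=\E[x\mid J=j]$, so that $\bar x^0$ is the mean of $X$. For a point $x\in\cC_j$ with $e_i(x)>0$, we have $e_i(x)=2\inner{x}{\mu^j}-w_{ij}$. We also have $(E_j-E_i)/|X|=w_{ij}-2\inner{\bar x^0}{\mu^j}$. Add these identities and average over $\pi$ to get
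\[
\Gamma:=2|X|\sum_j\pi_j\inner{\bar x^j-\bar x^0}{\mu^j}=V+\bar E-E_i,
\qquad\text{where } V=|X|\,\E_\pi[e_i(x)],\quad \bar E=\sum_j\pi_jE_j\ge E .
\]
Let $A'=\sum_{j\text{ heavy}}A_{ij}$. Then $V=|X|\sum e_i(x)^2/A'$, where the sum is over the points of $X$ in heavy clusters. So $V\ge A'$ by Cauchy--Schwarz. By~\eqref{eq:AE} and Claim~\ref{clm:structure}(b),
\[
E_i\le A'+A_i/\Lambda+E/2\le A'+3E/4 .
\]
Therefore $\Gamma\ge(V-A')+\bar E/4>0$. As $A'\le A_i\le C\bar E$, each of $\bar E$, $A_i$, and $V$ is at most $C\Gamma$.

By~\eqref{eq:geom}, $\E_\pi\norm x^2\le2V/(\gamma|X|)$ and $\sum_j\pi_jw_{ij}\le4\E_\pi\norm x^2$. Averaging~\eqref{eq:S} over heavy $j$ and using $A_{ji}\le E_j$ gives $S_i\le(4A_i+\bar E)/\gamma$. Thus both $\E\norm x^2$ and $\sum_j\pi_jw_{ij}$ are at most $C\Gamma/(\gamma|X|)$. Applying Cauchy--Schwarz to the definition of $\Gamma$,
\[
\sum_j\pi_j\norm{\bar x^j-\bar x^0}^2\ge\frac{\Gamma^2}{4|X|^2\sum_j\pi_jw_{ij}}\ge\frac{c\gamma\Gamma}{|X|}\ge c\gamma^2\,\E\norm x^2 .
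\]
If $J'$ is an independent copy of $J$, then $\sum_f\Var(\E[x_f\mid J])=\frac12\E\norm{\bar x^J-\bar x^{J'}}^2$. This is at least a quarter of the left side above, which is positive. Since $\sum_f\Var(x_f)\le\E\norm x^2$, some feature of positive variance has the required ratio.
\end{proof}

The next claim rounds a feature to a threshold. It is a sweep argument in the spirit of Cheeger's inequality, and it loses only a constant factor even for heavy-tailed features.

\begin{claim}\label{clm:threshold}
There is an absolute constant $c_1>0$ with the following property. Let $Z$ and $J$ be random variables on a finite probability space, with $Z$ real and each value of $J$ having probability at least $p$. Suppose that $\Var(\E[Z\mid J])\ge\lambda\Var Z>0$. Then there is an event $H$ of the form $\{Z>\theta\}$ or $\{Z<\theta\}$ whose probability $m$ and mutual information with $J$ satisfy
\[
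(c_1\lambda p)^2\le m\le\tfrac12,\qquad I(\mathbf 1_H;J)\ge c_1\lambda\,m\ln(e/m).
\]
\end{claim}

\begin{proof}
Put $\epsilon=c_1\lambda$ and suppose that no such event exists. Shift $Z$ to have median zero, and let $\nu^2=\E Z^2\le2\Var Z$. For $\theta>0$, let $z_\theta=\Pr(Z>\theta\mid J)$ and $m_\theta=\E z_\theta\le\min\{1/2,\nu^2/\theta^2\}$. For the positive part $Z_+$,
\[
\E[Z_+\mid J]-\E Z_+=\int_0^\infty(z_\theta-m_\theta)\,d\theta .
\]
We write $z_\theta-m_\theta=y_\theta+v_\theta$, where
\begin{equation}\label{eq:yv}
\E y_\theta^2\le C\epsilon\,m_\theta^{4/3},\qquad 0\le v_\theta\le1,\qquad \E v_\theta\le2\epsilon\,m_\theta .
\end{equation}

Drop the subscript. If $m<(\epsilon p)^2$, take $v=0$. Since $z\le m/p$, we have $\E y^2\le\E z^2\le m^2/p\le\epsilon m^{3/2}$. Otherwise, our assumption gives $\E\,\kl(z,m)\le\epsilon m\ln(e/m)$. Take $v=(z-m)\mathbf 1[z>5\sqrt m]$, and use
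\[
\kl(z,m)\ge z\ln(z/m)-z+m\ge\frac{(z-m)^2}{2\max\{z,m\}} .
\]
When $z\le5\sqrt m$, this gives $(z-m)^2\le10\sqrt m\,\kl(z,m)$. Hence $\E y^2\le10\epsilon m^{3/2}\ln(e/m)\le C\epsilon m^{4/3}$. When $z>5\sqrt m$, it gives $\kl(z,m)\ge z\ln\frac5{e\sqrt m}\ge\frac z2\ln(e/m)$. Hence $\E v\le2\epsilon m$. This proves~\eqref{eq:yv}.

By Minkowski's inequality, the $L^2$ norm of $\int y_\theta\,d\theta$ is at most $C\sqrt\epsilon\int_0^\infty\min\{1,(\nu/\theta)^{4/3}\}\,d\theta\le C\sqrt\epsilon\,\nu$. Moreover,
\[
\E\Big(\int_0^\infty v_\theta\,d\theta\Big)^2\le2\int_0^\infty\theta\,\E v_\theta\,d\theta\le4\epsilon\int_0^\infty\theta m_\theta\,d\theta\le2\epsilon\nu^2 .
\]
The same bounds hold for the negative part of $Z$. Thus $\Var(\E[Z\mid J])\le Cc_1\lambda\Var Z$, which is a contradiction for small $c_1$.
\end{proof}

\subsection{Finding a profitable split}\label{app:split}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
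Let $B_j=\varphi(u_{ij})$, so that $\Phi=\sum_jB_j$, and let $t_j=|X|w_{ij}/S_i$. Call cluster $j$ \emph{active} if $u_{ij}>\tau$, which is equivalent to $B_j>\tau$. Call it \emph{far} if $t_j>K$, and \emph{near} otherwise.

Let $H$ be one side of a cut. Using label $i$ in both children shows that the gain is at least $\sum_j\Delta_j$, where
\[
\Delta_j=B_j-\varphi\big(u_{ij}(X\cap H)\big)-\varphi\big(u_{ij}(X\setminus H)\big).
\]
Under a split, $A_{ij}$ is additive and the two values of $W_{ij}$ sum to at most $W_{ij}(X)$. By H\"older's inequality, the two values of $u_{ij}$ sum to at most $u_{ij}(X)$. Hence $\Delta_j\ge0$ for inactive $j$, and we consider only active clusters from now on.

Put $q=|X\cap H|/|X|$ and $z_j=A_{ij}(X\cap H)/A_{ij}(X)$. Let $\omega_j,\omega_j'\in[0,1]$ be the ratios of $W_{ij}(X\cap H)$ and $W_{ij}(X\setminus H)$ to $W_{ij}(X)$. Since $\varphi(u)\le\tau^bu^{1-b}$, with equality at $u_{ij}(X)$,
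\begin{equation}\label{eq:delta}
\frac{\Delta_j}{B_j}\ge1-\big(z_j^{1-a}\omega_j^a\big)^{1-b}-\big((1-z_j)^{1-a}(\omega_j')^a\big)^{1-b}\ge-1 .
\end{equation}
For near $j$ we have $\omega_j\le q$ and $\omega_j'\le1-q$. For far $j$ we have $\omega_j\le qt_j/K$.

\smallpar{Case 1: some active far cluster has $B_j\ge\Phi/\Lambda^{13}$}
Let $*$ be the active far cluster that maximizes $B_j\sqrt{t_j}$. Then $B_*\sqrt{t_*}\ge\Lambda^7\Phi$. We first find a cut with
\begin{equation}\label{eq:peel}
z_*\ge\Lambda^{-2},\qquad q\le\Lambda^2/t_* .
\end{equation}
Write $\mu=\mu^*$ and $w=\norm\mu^2$. Choose feature $f$ with probability $\mu_f^2/w$, and let $H=\{x:x_f/\mu_f>1/4\}$. By Markov's inequality, any $x$ lies in $H$ with probability at most $16\norm x^2/w$. Thus $\E q\le16/t_*$, and the second condition in~\eqref{eq:peel} fails with probability at most $16/\Lambda^2$.

If $x\in\cC_*$ and $e_i(x)>0$, then $\inner x\mu\ge w/2$. Features with $x_f/\mu_f\le1/4$ contribute at most $w/4$ to this inner product. Cauchy--Schwarz on the remaining features gives $\Pr(x\in H)\ge w/(16\norm x^2)$, which is at least $\gamma^2/192$ by~\eqref{eq:geom}. So $\E z_*\ge\gamma^2/192$, and the first condition holds with probability at least $\gamma^2/192-\Lambda^{-2}>16/\Lambda^2$. Fix a cut that satisfies both conditions.

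Let $\sigma=(1-a)(1-b)\ge0.9$, and note that $a\le1-\sigma\le2a(1-b)$. Using $(1-z)^\sigma\le1-\sigma z$ in~\eqref{eq:delta}, and then the weighted AM--GM inequality, we get
\[
\Delta_j/B_j\ge\sigma z_j-z_j^\sigma\big(\sqrt{\omega_j}\big)^{1-\sigma}\ge-\sqrt{\omega_j}.
\]
For $j=*$ we have $\sqrt{\omega_*}\le\Lambda^{-19}\le z_*/\Lambda$. Hence $\Delta_*\ge(0.9-1/e)z_*B_*\ge B_*/(2\Lambda^2)$. Every other active far cluster loses at most $\Lambda^{-19}B_j\sqrt{t_j/t_*}\le\Lambda^{-19}B_*$. The near clusters together lose at most $\Phi\Lambda/\sqrt{t_*}\le\Lambda^{-6}B_*$. The gain is therefore at least $B_*/\Lambda^3\ge\tau/\Lambda^3$.

\smallpar{Case 2: every active far cluster has $B_j<\Phi/\Lambda^{13}$}
By~\eqref{eq:delta}, the far clusters together lose at most $\Phi/\Lambda^{12}$ under any cut. By Claim~\ref{clm:structure}(a), each heavy cluster has $B_j\ge c\Phi/\Lambda^2\ge c\Lambda\tau$. So it is active, and hence near.

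Apply Claim~\ref{clm:threshold} to the feature from Claim~\ref{clm:feature}, with $p=1/(2\Lambda^2)$. Since $X$ is finite, the resulting event $H$ is one side of a threshold cut. Writing $L=\ln(e/m)$, we have
\begin{equation}\label{eq:info}
m=\frac12\Big(q+\sum_j\pi_jz_j\Big)\ge\Lambda^{-8},\qquad I:=I(\mathbf 1_H;J)\ge c\gamma^2mL\ge\Lambda^{-10}.
\end{equation}

\emph{The charge.} Define the Hellinger-type divergence $D(z,q)=1-z^{1-a}q^a-(1-z)^{1-a}(1-q)^a\ge0$. We claim that every active near cluster satisfies
\begin{equation}\label{eq:near}
\Delta_j/B_j\ge D(z_j,q)-7b(z_j+m)L .
\end{equation}
Put $y=z_j^{1-a}q^a$ and $y'=(1-z_j)^{1-a}(1-q)^a$. Both $y$ and $1-y'$ are at most $z_j+q\le z_j+2m$. Since $b\ln(1/m)\le8b/a\le1$, we have $m^{-b}\le1+2b\ln(1/m)\le3$. The AM--GM inequality gives
\[
y^{1-b}\le m^{-b}\big((1-b)y+bm\big)\le y+2by\ln(1/m)+3bm,\qquad (y')^{1-b}\le y'+b(1-y').
\]
Substituting these bounds into~\eqref{eq:delta} proves~\eqref{eq:near}.

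\emph{The reward.} Let $\psi(t)=(1-a)t+a-t^{1-a}\ge0$. Then $D(z,q)=q\psi(\frac zq)+(1-q)\psi(\frac{1-z}{1-q})$, with boundary cases defined by continuity. We have $\psi(1)=\psi'(1)=0$, and $\psi''(t)=a(1-a)t^{-1-a}\ge ca/t$ for $0<t\le\Lambda^{11}$. Thus $\psi(t)\ge ca(t\ln t-t+1)$ on $[0,\Lambda^{11}]$.

Let $\eta=\Lambda^{-11}$ and $q_j=(1-\eta)q+\eta z_j$. The function $D(z_j,\cdot)$ is convex and vanishes at $z_j$, and the ratios $z_j/q_j$ and $(1-z_j)/(1-q_j)$ are at most $1/\eta$. Hence
\[
D(z_j,q)\ge D(z_j,q_j)\ge ca\,\kl(z_j,q_j).
\]
Put $\hat q=(q+\eta)/(1+2\eta)$. The probabilities of Bernoulli$(q_j)$ and of Bernoulli$(q)$ are at most $1+2\eta$ times those of Bernoulli$(\hat q)$. So $\kl(z_j,q_j)\ge\kl(z_j,\hat q)-2\eta$ and $\kl(q,\hat q)\le2\eta$. Mutual information is at most the average divergence from any fixed distribution, which gives $2I\le\sum_j\pi_j\kl(z_j,\hat q)+\kl(q,\hat q)$. Together with~\eqref{eq:info},
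\[
\sum_j\pi_jD(z_j,q)\ge ca(2I-4\eta)\ge ca\gamma^2mL .
\]
For heavy $j$ we have $B_j\asymp\pi_j\Phi$, and $\sum_j\pi_jz_j\le2m$. Therefore~\eqref{eq:near} yields
\[
\sum_{j\text{ heavy}}\Delta_j\ge(ca\gamma^2-Cb)\,mL\,\Phi .
\]

\emph{Light clusters.} Let $j$ be active, near, and light. If $z_j\ge2\Lambda m$, then $q\le z_j/\Lambda$ and
\[
D(z_j,q)\ge(1-a)z_j-z_j^{1-a}q^a\ge(1-a-1/e)z_j\ge z_j/4 .
\]
As $L\le9/a$, the charge in~\eqref{eq:near} is at most $126c_0z_j$, so $\Delta_j\ge0$. If $z_j<2\Lambda m$, then $\Delta_j\ge-21b\Lambda mLB_j$. By Claim~\ref{clm:structure}(a), the light clusters have $\sum B_j\le C\Phi/\Lambda$. Their total loss is thus at most $CbmL\Phi$.

Since $b=c_0\gamma^2a$ with $c_0$ small, the gain is at least $ca\gamma^2mL\Phi-\Phi/\Lambda^{12}$. Using $c\gamma^2\ge\Lambda^{-2}$, $a\ge\Lambda^{-1}$, and $mL\ge\Lambda^{-8}$, this is at least $\Phi/\Lambda^{12}\ge\tau/\Lambda^{12}$.
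\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The surrogate cost never increases, and $\surcost(T_0)-R\le U$. This proves the theorem if $U=0$. It also does so if $k'\le\Lambda^{13}s$, because then $(s/k')^b\ge e^{-13}$. Assume that neither case holds.

Let $P$ be the sum of $\Phi(X)$ over the leaves of $T_0$. In each such leaf, choose the label $i$ that minimizes $S_i$. By concavity, $\sum_ju_{ij}(X)\le(kK)^aE(X)^{1-a}S(X)^a$. By H\"older's inequality, these $ks$ numbers $u_{ij}(X)$ have total at most $CU$. Using concavity once more,
\[
P\le\tau^b(ks)^b(CU)^{1-b}\le CU(s/k')^b .
\]
The algorithm makes only splits of positive gain, so the sum of $\Phi$ over the current leaves stays in $[0,P]$.

As long as some unresolved leaf has $\Phi\ge\Lambda^3\tau$, Proposition~\ref{prop:split} shows that the greedy split gains at least $\tau/\Lambda^{12}=\Lambda U/k'$. This can happen at most $Ck'/\Lambda<k'-s$ times. The algorithm therefore passes through a tree $T_1$ in which every unresolved leaf has $\Phi<\Lambda^3\tau$.

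Consider such a leaf $X$, and let $i$ attain $\Phi(X)$. Each $u_{ij}$ is at most $\Lambda^6\tau$, so $u_{ij}\le e^6\varphi(u_{ij})$. Claim~\ref{clm:structure}(c) now gives $E(X)\le C\Phi(X)$. Every other leaf has $E(X)\le2\gamma R_\gamma(X)$. Summing over the leaves,
\[
\surcost(T)\le\surcost(T_1)\le R+2\gamma R_\gamma+CP .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Write a sample as $x=\mu^j+Z$, so that $r(x)\le\norm Z^2$. The point is $\gamma$-separated if $\norm Z^2\le y:=\Delta^2/(2\gamma)$ and $\inner Z{\mu^i-\mu^j}\le w_{ij}/4$ for all $i\ne j$. Each of the latter conditions fails with probability at most $e^{-\Delta^2/32}$. Since $y=\max\{4d,\Delta^2/2\}$ and $\E e^{\norm Z^2/4}=2^{d/2}$, the first fails with probability at most $e^{-y/8}\le e^{-\Delta^2/16}$. Cauchy--Schwarz and $\E\norm Z^4\le3d^2$ give $\E R_\gamma\le nd\sqrt{3k}\,e^{-\Delta^2/64}$. Apply Theorem~\ref{thm:main} with $s=k$, $U=O(k^2)R$, and $\E R\le nd$.
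\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $C\ge1$ be the constant in Theorem~\ref{thm:main}. We ensure that $\surcost\le(1+3\gamma)R$ after the run with parameter $\gamma$. For $\gamma=1$ we have $U\le FR$, so it suffices to multiply the number of leaves by $\lceil(CF)^{1/b}\rceil=(2F)^{O(\log k)}$. Each later run starts with $U\le(6\gamma R)^{1-a}(4R)^a\le6e\gamma R$, so a factor of $\lceil(6eC)^{1/b}\rceil=(k/\gamma)^{O(1/\gamma^2)}$ suffices. Stop after the first run with $\gamma\le\varepsilon/3$. The exponents form a geometric series with sum $O(1/\varepsilon^2)$.
\end{proof}

\subsection{Hard-to-explain separated dataset}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=1/(2\gamma)$, and choose a rational $p$ with $1/(16\gamma^2k)\le p\le1/(8\gamma^2k)$. Since $\gamma^2k\ge k^{1/3}$, we have $p\le0.1$ and $\ln(1/p)\ge(\ln k)/3$. Take $k$ blocks of $N$ binary features. The center $\mu^j$ equals $t$ on block $j$ and zero elsewhere. Under the product distribution $P_j$, features in block $j$ are Bernoulli$(1/2)$ and all others are Bernoulli$(p)$. Draw $J$ uniformly from $[k]$ and $x$ from $P_J$.

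We first bound the probability $\delta$ that a labeled tree with at most $k'$ leaves fails to output $J$. We use the change of measure familiar from bandit lower bounds~\cite{lr}. Under $P_0$, let all features be independent Bernoulli$(p)$ and let $J$ be uniform and independent of $x$. Every test either has a predetermined outcome or reveals a new feature. Let $Q$ be the expected number of features revealed under $P_0$. By the chain rule, the entropy of the leaf is $Q$ times the entropy of Bernoulli$(p)$. Hence $Qp\ln(1/p)\le\ln k'$.

Under $P_0$, an expected $Q/k$ of the revealed features lie in block $J$. By the chain rule again, the divergence of the law of $(J,\text{leaf})$ under $P_0$ from its true law is
\[
\kappa=\frac Qk\,\kl(p,1/2)\le\frac{\ln2\,\ln k'}{kp\ln(1/p)}\le\frac{34\gamma^2\ln k'}{\ln k}.
\]
Under $P_0$ the tree errs with probability $1-1/k\ge1/2$. Data processing gives $\kappa\ge\kl(1-1/k,\delta)\ge\frac12\ln(1/\delta)-\ln2$. Thus, for every $N$,
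\[
\delta\ge\delta_0:=\tfrac14(k')^{-68\gamma^2/\ln k}.
\]

Now let $N\to\infty$, and condition on the event that the average of each block is within $N^{-1/4}$ of its expectation given $J$. This event has probability $1-o(1)$. On it, for $i\ne J$,
\[
\norm{x-\mu^J}^2=(r_0+o(1))N,\qquad \norm{x-\mu^i}^2-\norm{x-\mu^J}^2=\big(t(1-2p)+o(1)\big)N,
\]
where $r_0=t^2-t+\frac12+(k-1)p\in[\frac14,\frac32t^2]$. Since $t(1-2p)\ge0.8t>0.75t\ge\gamma r_0$, the point lies in $\cC_J$ and is $\gamma$-separated. The conditional probabilities are rational, so they are realized by a finite multiset. On this multiset, every tree whose leaves are labeled by reference centers mislabels at least a $\delta_0-o(1)$ fraction of the points. For large $N$, its cost measured from those centers is therefore at least $(1+0.9\gamma\delta_0)R$.

Finally, add $M$ copies of each center. These points are $\gamma$-separated and do not change $R$. If $\cost(T,\ell)>2R$, there is nothing to prove. Otherwise, the copies of each $\mu^j$ lie in a cluster whose mean is within $\sqrt{2R/M}$ of $\mu^j$. For large $M$, this matches the $k$ cluster means bijectively with the centers. Replacing the means by the centers changes the cost of the original points by an amount that tends to zero with $M$, uniformly over trees. Hence $\cost(T,\ell)\ge(1+0.8\gamma\delta_0)R$ for large $M$.
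\end{proof}

\subsection{\exkmc{} on the Hadamard mixture}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
Let $\beta=\Pr(N(0,1)>2\alpha)$, and fix an even $h\ge48/\beta^2$. We will take $N$ large. In Steps 1--3, $o(\cdot)$ refers to $N\to\infty$ and is uniform over all trees and boxes considered. Put $\rho=d^{1/4}$. Codewords have squared norm $\alpha^2d$, and distinct codewords have negative inner product. The \emph{population gain} of a cut is the gain used by \exkmc{}, with sums replaced by integrals against the mixture.

\smallpar{Step 1: the base tree} Every \imm{} cut separates centers, so its threshold lies in $[-\alpha,\alpha)$. One child of the root contains half of the codewords and does not contain the origin. Call the leaves below it \emph{mixed}, and view them as boxes in $\R^d$. Each cut on the path to a mixed leaf halves an affine space of codewords. The path therefore has exactly $h$ cuts, on features whose indices $\xi_1,\ldots,\xi_h$ form a basis of $\mathbb F_2^h$.

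The codeword components put mass at least $2^{h-1}/(2k)\ge1/5$ in the mixed leaves. The \emph{core} of a mixed leaf $B$ is $B\cap[-\rho,\rho]^d$. The cores have total codeword mass at least $1/5-o(1)$.

\smallpar{Step 2: cuts through a core have zero gain} Let $B'$ be a box that lies between a mixed leaf $B$ and its core. Consider a cut $x_f\le\theta$ with $|\theta|\le\rho$, and let $\xi$ be the index of $f$. Let $Y$ be $B'$ or either of its two parts, and assume that $Y$ has positive measure. Call $f$ and the $h$ path features \emph{special}. In every other feature, the side of $Y$ contains $[-\rho,\rho]$.

Let $P_v(Y)$ be the probability of $Y$ under $N(\mu^v,I_d)$. It is a product over features. The non-special features together contribute $1-o(1)$. The factor of $f$ depends only on $\xi\cdot v$. The factor of any other path feature depends only on the corresponding $\xi_l\cdot v$ and lies in $[\beta/2,1]$.

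Group the basis dual to $\xi_1,\ldots,\xi_h$ into $h/2$ pairs. The span of each pair contains a nonzero $v'$ with $\xi\cdot v'=0$. Replacing $v$ by $v+v'$ preserves the factor of $f$ and changes at most two other special factors. Hence $P_{v+v'}(Y)\ge(\beta^2/8)P_v(Y)$ for $h/2$ distinct nonzero vectors $v'$. By the choice of $h$, each codeword accounts for at most $1/4$ of the codeword mass in $Y$.

Condition any one component on $Y$. Its mean moves by $o(1)$ in each non-special feature. In a special feature, it moves by $O(\rho)$, since the closure of that side of $Y$ meets $[-\rho,\rho]$. Here we use that the mean of a unit Gaussian restricted to an interval is within $1$ of the point of the interval nearest to the original mean. The total displacement is thus $o(\sqrt d)$. It follows that the mean $\bar y$ of the mixture on $Y$ satisfies
\[
\inner{\bar y}{\mu^v}\le\alpha^2d/4+o(d)<\norm{\mu^v}^2/2\qquad\text{for every }v .
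\]
So the origin is the best label for $B'$ and for both parts, and the cut has population gain zero.

Consequently, a cut of $B'$ with positive population gain has $|\theta|>\rho$ and leaves the core in one child. By induction, no sequence of such cuts ever divides a core.

\smallpar{Step 3: undivided cores are expensive} Apply the estimates of Step 2 with $Y$ equal to a core. The conditional means of distinct codeword components have squared distance at least $(2-o(1))\alpha^2d$, and each component has share at most $1/4$. The variance of the codeword mass in the core is therefore at least $\frac12\cdot\frac34\cdot(2-o(1))\alpha^2d$. By Step 1, the population $1$-means costs of the cores sum to at least $(\frac3{20}-o(1))\alpha^2d$. Fix $N$ so that Step 2 holds and this sum is at least $\alpha^2d/7$. The mixture is now fixed, independently of $k'$.

\smallpar{Step 4: a cut of positive gain always exists} Every finite tree has a leaf that is unbounded below in all features. Let $\mu$ be its best label. No center equals $-\alpha$ in all features, so there are a feature $f$ and a codeword $\mu'$ with $\mu'_f<\mu_f$. Cut this leaf at $x_f\le\theta$ and let $\theta\to-\infty$. The $f$-th coordinate of the mean of the lower part tends to $-\infty$, while its other coordinates stay bounded. Eventually $\mu'$ is strictly better than $\mu$ on this part, and the population gain is positive.

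Fix $k'$. There are finitely many choices of shape and features for a tree with at most $k'$ leaves. Let the thresholds range over the compact set $[-\infty,\infty]$. The supremum of the population gains is positive for every such tree. It is also lower semicontinuous in the thresholds, being a supremum of continuous functions. Hence it is at least some $\zeta>0$ for all of these trees.

\smallpar{Step 5: samples} Boxes form a VC class, and $1$, $x_f$, and $\norm x^2$ are integrable. By the uniform law of large numbers, the empirical integrals of these functions converge to the population integrals uniformly over boxes. So, with probability tending to one, every empirical gain divided by $n$ is within $\zeta/3$ of its population gain. On this event, every split chosen by \exkmc{} has positive population gain, and no core is divided.

Each core then lies in a single output cluster, so $\cost(T,\ell)$ is at least the sum of the empirical $1$-means costs of the cores. The masses of the cores are bounded below, so these costs also converge uniformly. Thus $\cost(T,\ell)\ge(1-o(1))n\alpha^2d/7$ as $n\to\infty$. Since $R\le(1+o(1))nd$, the theorem follows.
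\end{proof}

\end{document}
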